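\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{charact}[theorem]{Characterization}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Fn}{\hat F_n}

\begin{document}
\title{Infinitely many phase transitions in the type II error of $L^2$-type exponentiality tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the type II error of the $L^2$-type exponentiality tests of Cupari\'c, Milo\v sevi\'c and Obradovi\'c decreases at a fixed level. The alternative has a positive density and a tail $\exp(-(b+o(1))x^k)$. For $k\geq1$ the tests are Hodges-Lehmann optimal. For $k<1$ their error exponent is strictly below the optimal one, whenever the latter is finite, and for $k<2/3$ it is zero. At each of the points $k=2/3,4/5,6/7,\dots$ one more moment of the Puri-Rubin identity enters, and for suitable alternatives the exponent jumps. For $2/3\leq k<1$ we obtain upper and lower variational bounds, which coincide if $k<8/9$ or if the alternative is close enough to the null hypothesis. Between the thresholds we find the local efficiency explicitly, and show that choosing the tuning parameter from a finite grid does not remove the loss. Scaling by the sample median removes it for all absolutely continuous alternatives.
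\end{abstract}

{\small\textbf{keywords:} goodness-of-fit; exponential distribution; Laplace transform; Hodges-Lehmann efficiency; large deviations

\textbf{MSC(2020):} 62G10, 62G20, 60F10}

\section{Introduction}

Many recent tests of exponentiality compare the V-empirical Laplace transforms of two statistics that are equidistributed under the null hypothesis. Integral-type tests of this kind were proposed in \cite{MO}. Cupari\'c, Milo\v sevi\'c and Obradovi\'c \cite{CMO} used a weighted $L^2$ distance and the Puri-Rubin characterization to obtain consistent tests, and treated the Desu characterization in \cite{CMO2}. Such tests are usually assessed by their local approximate Bahadur efficiency (see also \cite{EJM}, \cite{MMO}), which is high for common alternatives.

Here we ask how far the consistency of the tests from \cite{CMO} can be strengthened, that is, at what rate their type II error vanishes. This rate defines the Hodges-Lehmann efficiency \cite{HL}. The classical two-sided tests of Kolmogorov and Cram\'er-von Mises attain the best possible rate (see \cite{nikitin}), and general sufficient conditions for optimality are given in \cite{KK} and \cite{CO}. The criterion is therefore thought to separate tests poorly, and it is set aside in \cite{CMO2} for this reason. We know of no earlier calculation of it for the tests from \cite{CMO}.

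These tests behave differently. The data are divided by their mean, so one very large observation pushes all the others toward zero, and the point mass at zero satisfies the Puri-Rubin identity. An observation of size $n^{1/k}$ leaves the $j$th moment of the identity visible only if $k\geq2j/(2j+1)$. For a tail $\exp(-bx^k)$, this is the largest order of size that occurs with probability $e^{-O(n)}$. The result is an infinite sequence of thresholds, accumulating at $k=1$.

Several ingredients have precedents. Forcing a test to accept by altering a few observations is the subject of \cite{ylvisaker}. The role of a single large summand for Weibull-type tails goes back to \cite{nagaev}. The reduction of weighted $L^2$ statistics to moment statistics, as the tuning parameter grows, appears in \cite{BGH}. The relaxation of the highest moment constraint to an inequality is familiar from microcanonical ensembles (see \cite{chatterjee}, \cite{nam}). In our problem the constraints are quadratic in the distribution, and their number is decided by the tail.

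Section \ref{sec:stat} relates the statistic to the moments of the identity. Section \ref{sec:HL} contains the main result, Theorem \ref{main}, and the cases $k\geq1$ and $k<2/3$. Local efficiencies are calculated in Section \ref{sec:local}. Section \ref{sec:mod} deals with data-driven tuning and with the scale estimator.

\section{Test statistic}\label{sec:stat}

All distributions are on $[0,\infty)$. We write $\Ex_\lambda$ for the exponential distribution with rate $\lambda$, and $\Ex=\Ex_1$. The tests rest on the following result from \cite{PR}.

\begin{charact}\label{puri}
If $X_1,X_2$ are independent with a common absolutely continuous distribution $G$, then $|X_1-X_2|$ has distribution $G$ exactly when $G$ is exponential.
\end{charact}

For independent $X_1,X_2$ with distribution $G$, and $r>0$, put
\[
D_G(t)=Ee^{-tX_1}-Ee^{-t|X_1-X_2|},\qquad N(G,r)=\int_0^\infty D_G(u/r)^2e^{-u}du .
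\]
If $\Fn$ is the empirical distribution of the sample and $\bar X$ its mean, the statistic of \cite{CMO} with tuning parameter $a>0$ is
\[
M_{n,a}=\int_0^\infty D_{\Fn}(t/\bar X)^2e^{-at}dt=\frac1aN(\Fn,a\bar X).
\]
Under the null hypothesis, $nM_{n,a}$ converges in distribution to a weighted sum of independent $\chi^2_1$ variables \cite{CMO}. The test rejects if $nM_{n,a}>c_n$, where $c_n$ tends to the upper $\alpha$-quantile $c>0$ of this limit, and $\alpha\in(0,1)$ is fixed.

The function $N$ is jointly continuous, with the weak topology for $G$. By Characterization \ref{puri}, an absolutely continuous $G$ with $N(G,r)=0$ is exponential. Adding an $n$th observation to a sample changes its function $D$ by at most $3/n$. If the sample comes from a distribution $G$ on $[0,B]$, $B\leq\infty$, then $D_{\Fn}(t)$ is a V-statistic with kernel bounded by $\min(1,tB)$. The Efron-Stein inequality and the trivial bound on the bias give
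\begin{equation}\label{var}
E\big(D_{\Fn}(t)-D_G(t)\big)^2\leq 8\min(1,tB)^2/n .
\end{equation}

For a function $W$, let $\Delta(W,G)=EW(|X_1-X_2|)-EW(X_1)$. On the class $\mathcal P_j$ of distributions with finite $j$th moment, let
\[
\Delta_j(G)=E|X_1-X_2|^j-EX_1^j .
\]
We also need the damped powers
\[
W_{j,r}(x)=\frac{x^j}{j+1}\Big(\frac1{(1+x/r)^{j}}+\frac j{(1+x/r)^{j+1}}\Big),\qquad W_{j,\infty}(x)=x^j .
\]
Let $L_j$ be the Laguerre polynomials, orthonormal in $L^2(\Ex)$, with $L_j(0)=1$. The norm and the inner product of this space are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $j\geq1$ put
\[
Q_j=\frac1j\sum_{i=0}^{j-1}L_i-L_j .
\]
Then $Q_j(0)=0$, $\|Q_j\|^2=1+1/j$, and the leading term of $Q_j(u)$ is $-(-u)^j/j!$.

\begin{lemma}\label{laguerre}
For every distribution $G$, $0<r<\infty$ and $j\geq1$,
\[
(1+1/j)\,\Delta(W_{j,r},G)^2\leq r^{2j}N(G,r).
\]
\end{lemma}
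\begin{proof}
From $\int_0^\infty L_i(u)e^{-uy}e^{-u}du=y^i/(1+y)^{i+1}$ we get
\[
\int_0^\infty Q_j(u)e^{-ux/r}e^{-u}du=\frac1j-\Big(1+\frac1j\Big)r^{-j}W_{j,r}(x).
\]
Hence $\langle D_G(\cdot/r),Q_j\rangle=(1+1/j)r^{-j}\Delta(W_{j,r},G)$, and the Cauchy-Schwarz inequality applies.
\end{proof}

The next lemma says that mass escaping to infinity can only increase $\Delta_J$.

\begin{lemma}\label{lsc}
Let $G_n\to G$ weakly and $r_n\to\infty$, where $r_n=\infty$ is allowed if $G_n\in\mathcal P_J$. Suppose that $\sup_n\Delta(W_{J,r_n},G_n)<\infty$. Then $\int W_{J,r_n}dG_n$ is bounded, $G\in\mathcal P_J$, and
\[
\Delta_J(G)\leq\liminf_n\Delta(W_{J,r_n},G_n),\qquad \Delta_j(G)=\lim_n\Delta(W_{j,r_n},G_n)\quad(j<J).
\]
\end{lemma}
\begin{proof}
Write $W=W_{J,r_n}$. Choose $B$ with $G_n([0,B])\geq7/8$ for all $n$, and a continuity point $R>B$ of $G$ with $(1-B/R)^J\geq6/7$. Since $W(x)/x^J$ is non-increasing, $W(x-y)\geq\frac67W(x)$ for $x>R$, $y\leq B$. Such pairs occur in two orders, so
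\[
\Delta(W,G_n)\geq\iint_{[0,R]^2}W(|x-y|)dG_ndG_n-\int_{[0,R]}WdG_n+\frac12\int_{(R,\infty)}WdG_n .
\]
As $W\leq R^J$ on $[0,R]$, the integrals $\int WdG_n$ are bounded. Also $W(x)\to x^J$ locally uniformly, so $G\in\mathcal P_J$ by Fatou's lemma. Dropping the last term, and letting first $n$ and then $R$ tend to infinity, we obtain the inequality for $\Delta_J$.

The function $\rho(x)=x/(1+x/r_n)$ is increasing, and $\rho^j/(j+1)\leq W_{j,r_n}\leq\rho^j$. Thus, for $j<J$, the variables $W_{j,r_n}(X_1)$ and $W_{j,r_n}(|X_1-X_2|)$ have bounded moments of order $J/j>1$ under $G_n$. They converge in distribution, so their expectations converge.
\end{proof}

\begin{lemma}\label{allmoments}
An absolutely continuous $G$ with all moments finite and $\Delta_j(G)=0$ for all $j$ is exponential.
\end{lemma}
\begin{proof}
Take $B$ with $G([0,B])\geq3/4$, and $s$ with $e^{sB}=6/5$. Let $p_m(x)=\sum_{j\leq m}(sx)^j/j!$ and $A_m=\int_{(B,\infty)}p_mdG$. Since $p_m(x+y)\leq e^{sy}p_m(x)$ for $x,y\geq0$,
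\[
\tfrac65+A_m\geq Ep_m(X_1)=Ep_m(|X_1-X_2|)\geq2\cdot\tfrac34\cdot\tfrac56A_m=\tfrac54A_m .
\]
Hence $Ee^{sX_1}<\infty$, and $G$ is determined by its moments. So $|X_1-X_2|$ has distribution $G$, and Characterization \ref{puri} applies.
\end{proof}

The derivative of $\Delta_j$ at $G$ is represented by
\[
\varphi_j(x;G)=2\int|x-y|^jdG(y)-x^j ,
\]
and $\varphi_j(x;G)\sim x^j$ as $x\to\infty$. Direct integration shows that $\varphi_j(x;\Ex)$ is a monic polynomial of degree $j$, plus $4\,j!\,e^{-x}$ if $j$ is odd.

We call $G\in\mathcal P_d$ \emph{$d$-regular} if $1,\varphi_1,\dots,\varphi_d$ are linearly independent in $L^1(G)$. Every $G$ is $0$-regular. For a $d$-regular $G$ there are bounded functions $\psi_1,\dots,\psi_d$ with $\int\psi_idG=0$, such that $(\int\psi_i\varphi_jdG)$ is the identity matrix. For small $y\in\mathbb R^d$ define the distribution $G_y$ by
\begin{equation}\label{tilt}
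dG_y=\Big(1+\sum_{i=1}^dy_i\psi_i\Big)dG .
\end{equation}
The map $y\mapsto(\Delta_j(G_y))_{j\leq d}$ is quadratic, and its derivative at zero is the identity. Regularity persists for $H$ close to $G$ in the norm $\int(1+x^d)|dH-dG|$. Indeed, with $\psi_0=\varphi_0=1$, the matrix $(\int\psi_i\varphi_j(\cdot;H)dH)_{0\leq i,j\leq d}$ remains nonsingular.

\begin{lemma}\label{regular}
An absolutely continuous $G\in\mathcal P_d$ is $d$-regular in each of the following cases:
\begin{itemize}
\item[(i)] its support is unbounded;
\item[(ii)] $d\leq2$;
\item[(iii)] $\Delta_d(G)=0$, and the total variation distance from $G$ to some $\Ex_\lambda$ is smaller than a positive constant depending only on $d$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A nontrivial combination of $1,\varphi_1,\dots,\varphi_d$ does not vanish for large $x$.

(ii) Suppose that $c_1\varphi_1+c_2\varphi_2$ is constant $G$-almost everywhere, with $c_2=0$ if $d=1$. Its derivative vanishes at all non-isolated points of the level set. Thus, with $\mu$ the mean of $G$,
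\[
c_1(4G(x)-3)+2c_2(x-2\mu)=0\quad G\text{-a.e.}
\]
Integration with respect to $G$ gives $c_1=-2\mu c_2$, and then $c_2(x+\mu-4\mu G(x))=0$ almost everywhere. The second factor is positive where $G(x)<1/4$, so $c_1=c_2=0$.

(iii) Otherwise, after rescaling, there are non-regular $G_m\to\Ex$ in total variation with $\Delta_d(G_m)=0$. Their $d$th moments are bounded by Lemma \ref{lsc}. For $x\leq1$ we have $\big||x-y|^j-y^j\big|\leq j(1+y)^{j-1}$. So the functions $1$ and $\varphi_j(x;G_m)-\varphi_j(0;G_m)$, $j\leq d$, converge boundedly on $[0,1]$ to their counterparts for $\Ex$. Their singular Gram matrices in $L^2([0,1],G_m)$ then converge to the Gram matrix for $\Ex$. The latter is nonsingular, since the limit functions are analytic and have different orders of growth. This is a contradiction.
\end{proof}

\section{Hodges-Lehmann efficiency}\label{sec:HL}

For an alternative $F$, let $\beta_n(F)=P_F(nM_{n,a}\leq c_n)$ and
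\[
\underline\kappa(F)=\liminf_{n\to\infty}\frac{-\log\beta_n(F)}n,\qquad\overline\kappa(F)=\limsup_{n\to\infty}\frac{-\log\beta_n(F)}n .
\]
Their common value, if there is one, is the error exponent $\kappa(F)$, and $2\kappa(F)$ is the Hodges-Lehmann index. Let $K(G|F)=\int\log(dG/dF)dG$ be the Kullback-Leibler information, infinite unless $G\ll F$. By Stein's lemma, every test of asymptotic level $\alpha\in(0,1)$ satisfies
\[
\overline\kappa(F)\leq K_*(F)=\inf_{\lambda>0}K(\Ex_\lambda|F).
\]
The efficiency is $\kappa(F)/K_*(F)$, and a test is optimal if $\kappa(F)=K_*(F)$.

We use the following standard facts (see \cite{DZ}). The sets $\{G:K(G|F)\leq L\}$ are weakly compact, and the sequence $\Fn$ is exponentially tight. Further,
\begin{equation}\label{DV}
K(G|F)=\sup_\psi\Big\{\int\psi\,dG-\log\int e^\psi dF\Big\},
\end{equation}
where $\psi$ ranges over bounded continuous, or over bounded measurable, functions. By compactness, the infimum $K_*(F)$ is attained if $F$ is absolutely continuous and $K_*(F)<\infty$.

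Denote by $\mathcal W(k,b)$, $k,b>0$, the class of distributions $F$ that have a positive density on $(0,\infty)$ and satisfy $-\log(1-F(x))\sim bx^k$ as $x\to\infty$.

\subsection{Moderately heavy tails}

Let $k_j=2j/(2j+1)$. Given $k\in[2/3,1)$, define $J\geq1$ by $k_J\leq k<k_{J+1}$, and put
\[
\mathcal C_J=\{G\in\mathcal P_J:\ \Delta_1(G)=\dots=\Delta_{J-1}(G)=0\}.
\]
Let $\pi(\delta)=0$ for $\delta\leq0$. For $\delta>0$ let
\[
\pi(\delta)=\frac ba\Big(\frac{(J+1)\delta^2}{Jc}\Big)^{1/(2J+1)}\ \text{ if }k=k_J,\qquad\pi(\delta)=\infty\ \text{ if }k>k_J .
\]
Define
\[
I(F)=\inf_{G\in\mathcal C_J}\big\{K(G|F)+\pi(\Delta_J(G))\big\},
\]
and let $I^{\rm reg}(F)$ be the same infimum over the $(J-1)$-regular members of $\mathcal C_J$. For $k>k_J$, the quantity $I(F)$ does not depend on $a$ or $\alpha$, and equals
\begin{equation}\label{IJ}
I_J(F)=\inf\{K(G|F):\ G\in\mathcal C_J,\ \Delta_J(G)\leq0\}.
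\end{equation}

\begin{theorem}\label{main}
Let $F\in\mathcal W(k,b)$ with $k_J\leq k<k_{J+1}$.
\begin{itemize}
\item[(a)] $I(F)\leq\underline\kappa(F)\leq\overline\kappa(F)\leq I^{\rm reg}(F)$.
\item[(b)] There is $\varepsilon_J>0$, depending only on $J$, such that $\kappa(F)=I(F)$ whenever $k<8/9$ or $K_*(F)<\varepsilon_J$.
\item[(c)] If $K_*(F)<\infty$, then $\overline\kappa(F)<K_*(F)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\gamma=1/k-1$. Then $2J\gamma\leq1<2(J+1)\gamma$, with equality on the left exactly when $k=k_J$.

\emph{Step 1: the bound $\underline\kappa\geq I$.} Let $s_n=\bar X/n^\gamma$. By subadditivity of $x^k$, for every $R>0$,
\begin{equation}\label{subadd}
ns_n^k=\Big(\sum_iX_i\Big)^k\leq(nR)^k+\sum_iX_i^k\mathbf 1\{X_i>R\}.
\end{equation}
Let $0<b'<b$, so that $Ee^{b'X_1^k}<\infty$. Using \eqref{subadd} and then letting $R\to\infty$, we get, for bounded continuous $\psi$,
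\[
\limsup_n\frac1n\log E\exp\Big(n\int\psi\,d\Fn+nb's_n^k\Big)\leq\log\int e^\psi dF .
\]
Markov's inequality and \eqref{DV} now give two conclusions. The pair $(\Fn,s_n)$ is exponentially tight. Also, every point $(G,s)$ with $K(G|F)+bs^k>L$ has a neighbourhood of probability at most $e^{-nL}$ for large $n$.

We claim that if $(G,s)$ is a limit of pairs $(\Fn,s_n)$ of accepted samples, with $n\to\infty$ along a subsequence, then
\begin{equation}\label{claim}
K(G|F)+bs^k\geq I(F).
\end{equation}
We may assume that $K(G|F)<\infty$, so $G$ is absolutely continuous. We may also assume that $r_n=a\bar X$ has a limit $r$, which is positive by Fatou's lemma. If $r<\infty$, then $N(G,r)=0$, so $G$ is exponential and \eqref{claim} holds. If $r=\infty$, Lemma \ref{laguerre} gives
\[
(1+1/j)\Delta(W_{j,r_n},\Fn)^2\leq ac_n(as_n)^{2j}n^{2j\gamma-1},\qquad j\leq J .
\]
The right-hand side tends to zero, except when $j=J$ and $k=k_J$, where it tends to $ca^{2J+1}s^{2J}$. By Lemma \ref{lsc}, $G\in\mathcal C_J$ and $\pi(\Delta_J(G))\leq bs^k$. This proves \eqref{claim}.

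Fix $L<I(F)$, and a compact set whose complement has probability at most $e^{-nL}$ for large $n$. Each of its points has a neighbourhood which, for large $n$, either has probability at most $e^{-nL}$ or, by \eqref{claim}, contains no accepted pair. A finite subcover gives $\beta_n(F)=O(e^{-nL})$.

\emph{Step 2: an approximation.} Let $G\in\mathcal C_J$ be $(J-1)$-regular, with $K(G|F)+\pi(\Delta_J(G))<\infty$. Put $\delta=\max(\Delta_J(G),0)$ and fix $\varepsilon>0$. We construct a $(J-1)$-regular $H\in\mathcal C_J$ with bounded support, such that
\begin{equation}\label{H}
\Delta_J(H)=\delta,\qquad K(H|F)\leq K(G|F)+\varepsilon .
\end{equation}
We use a consequence of Brouwer's theorem. If a smooth map has a zero with invertible derivative, then continuous maps converging to it uniformly nearby eventually have zeros converging to that zero.

If the support of $G$ is unbounded, then $G$ is $J$-regular. Take $G_y$ from \eqref{tilt} with $d=J$, and let $G_{y,R}$ be $G_y$ conditioned on $[0,R]$. As $R\to\infty$, $\Delta_j(G_{y,R})\to\Delta_j(G_y)$ uniformly in small $y$. So there are $y_R\to0$ with $\Delta_j(G_{y_R,R})=\Delta_j(G)$ for all $j\leq J$. These distributions are regular for large $R$, and $K(G_{y_R,R}|F)\to K(G|F)$ by dominated convergence. Thus we may assume that $G$ has bounded support.

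If $\Delta_J(G)\geq0$, take $H=G$. Otherwise let $F^R$ be $F$ conditioned on $(R,2R]$. Take $G_y$ with $d=J-1$, and put
\[
H=(1-p)G_y+pF^R,\qquad p=\tau\Big/\int x^JdF^R .
\]
As $R\to\infty$, uniformly for $(y,\tau)$ near $(0,-\Delta_J(G))$,
\[
\Delta_j(H)\to\Delta_j(G_y)\quad(j<J),\qquad\Delta_J(H)\to\Delta_J(G_y)+\tau .
\]
The limit map vanishes at $(0,-\Delta_J(G))$, and its derivative there is invertible. So we can choose $(y,\tau)$, tending to this point, with $\Delta_j(H)=0$ for all $j\leq J$. By convexity,
\[
K(H|F)\leq K(G_y|F)-p\log F((R,2R])=K(G_y|F)+O(R^{k-J}).
\]
Since $\int(1+x^{J-1})|dH-dG|\to0$, the distribution $H$ is $(J-1)$-regular and satisfies \eqref{H} for large $R$.

\emph{Step 3: the bound $\overline\kappa\leq I^{\rm reg}$.} Let $H$ be as in Step 2, supported on $[0,B]$. The case $\delta>0$ occurs only if $k=k_J$. Define
\[
r_n=a\varepsilon n^\gamma\ \text{ if }\delta=0,\qquad r_n=(1+\varepsilon)\Big(\frac{(J+1)\delta^2n}{Jac}\Big)^{1/(2J)}\ \text{ if }\delta>0 .
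\]
In both cases $r_n^{-J-1}=o(n^{-1/2})$ and $\delta r_n^{-J}=O(n^{-1/2})$. Since $Q_J(0)=0$, we can write
\[
\delta r_n^{-J}Q_J(u)=-\sum_{j=1}^J\frac{(-u)^j}{j!\,r_n^j}\,\delta_{j,n},
\]
where $\delta_{J,n}=\delta$, and $\delta_{j,n}\to0$ for $j<J$. The inverse function theorem gives $H_n=H_{y_n}$, with $y_n\to0$ in $\mathbb R^{J-1}$, such that $\Delta_j(H_n)=\delta_{j,n}$ for $j<J$. If $\delta=0$ or $J=1$, we take $H_n=H$. Then $\Delta_J(H_n)=\delta(1+o(1))$ and $K(H_n|F)\to K(H|F)$. By Taylor's formula, uniformly in $u>0$ and $r\in[r_n,2r_n]$,
\begin{equation}\label{taylor}
D_{H_n}(u/r)=\delta r_n^{-J}Q_J(ur_n/r)+o(n^{-1/2})(u^J+u^{J+1}).
\end{equation}

Let $X_1,\dots,X_{n-1}$ be a sample from $H_n$, and put $\xi=D_{\hat F_{n-1}}-D_{H_n}$. Then
\[
\sup_{r_n\leq r\leq2r_n}\|\xi(\cdot/r)\|^2\leq2r_n\int_0^\infty\xi(t)^2e^{-r_nt}dt .
\]
By \eqref{var}, the right-hand side has expectation $O(n^{-1}r_n^{-2})$. It is therefore uniformly $o(1/n)$ on a set $A_n\subset[0,B]^{n-1}$ whose probability $p_n$ under $H_n$ tends to one.

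Fix $0<\eta<1/2$, and add any observation
\[
X_n\in\Lambda_n=[nr_n/a,\ (1+\eta)nr_n/a].
\]
For large $n$ we have $r_n\leq a\bar X\leq(1+2\eta)r_n$. The new observation changes $D$ by at most $3/n$. So \eqref{taylor} gives, uniformly on $A_n\times\Lambda_n$,
\[
\sqrt{anM_{n,a}}\leq\sqrt n\,\delta r_n^{-J}\sup_{(1+2\eta)^{-1}\leq v\leq1}\|Q_J(v\,\cdot)\|+o(1).
\]
If $\delta=0$, the right-hand side tends to zero. If $\delta>0$, then $\sqrt n\,\delta r_n^{-J}\|Q_J\|=(1+\varepsilon)^{-J}\sqrt{ac}$. Hence, for small $\eta$ and large $n$, every sample in $A_n\times\Lambda_n$ is accepted.

It remains to estimate the probability of this set under $F$. The data processing inequality gives
\[
-p_n\log P_F(A_n)\leq(n-1)K(H_n|F)+\log2 .
\]
Also $-\log F(\Lambda_n)\sim b(nr_n/a)^k$. The last expression equals $nb\varepsilon^k$ if $\delta=0$, and $n(1+\varepsilon)^k\pi(\delta)$ if $\delta>0$. Letting $\varepsilon\to0$, we get $\overline\kappa(F)\leq K(G|F)+\pi(\delta)$. This completes the proof of (a).

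\emph{Step 4: proof of (b).} If $k<8/9$, then $J-1\leq2$, and $I=I^{\rm reg}$ by Lemma \ref{regular}(ii). If $K_*(F)<\varepsilon_J$, then only $G$ with $K(G|F)<\varepsilon_J$ matter in the definition of $I(F)$, because $I(F)\leq K_*(F)$. By Pinsker's inequality, each such $G$ is within total variation distance $\sqrt{2\varepsilon_J}$ of some $\Ex_\lambda$. For small $\varepsilon_J$, Lemma \ref{regular}(iii) applies.

\emph{Step 5: proof of (c).} Let $\Ex_\lambda$ attain $K_*(F)$. It is $J$-regular, so $I^{\rm reg}(F)\leq K_*(F)$. Suppose that equality holds. Let $\psi$ be bounded and orthogonal to $1,\varphi_1,\dots,\varphi_J$ in $L^2(\Ex_\lambda)$, where $\varphi_j=\varphi_j(\cdot;\Ex_\lambda)$. The implicit function theorem gives $y(t)=O(t^2)$ such that $\Delta_1,\dots,\Delta_J$ vanish at $(1+t\psi+\sum_iy_i(t)\psi_i)\Ex_\lambda$ for small $|t|$. These distributions are regular, so $K(\cdot|F)$ along the curve is smallest at $t=0$. Consequently
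\[
\int\psi\log\frac{d\Ex_\lambda}{dF}\,d\Ex_\lambda=0 .
\]
By duality, $\log(d\Ex_\lambda/dF)$ is almost everywhere a linear combination of $1,\varphi_1,\dots,\varphi_J$. The density of $F$ is thus $\exp(-P(x)+O(1))$ for a polynomial $P$. Integrability forces $P$ to be non-constant, with a positive leading coefficient. Then $F$ has an exponential moment, which contradicts $k<1$.
\end{proof}

By Pinsker's inequality and Lemma \ref{lsc}, $I(F)=0$ exactly when $F\in\mathcal C_J$ and $\Delta_J(F)\leq0$. We now show that every threshold produces a jump. Let $V_k$ be the Weibull distribution with survival function $e^{-x^k}$.

\begin{corollary}\label{jump}
For every $J\geq1$ there are a distribution $G$ and $\eta>0$ such that, for $0<p<\eta$, the alternatives $F^{(k)}=(1-p)G+pV_k$ satisfy
\[
\overline\kappa(F^{(k)})\leq-\log(1-p)\ \ (0<k<k_J),\qquad\underline\kappa(F^{(k)})\geq2(\eta-p)^2\ \ (k_J<k<1).
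\]
In particular, for small $p$ there is a jump at $k_J$.
\end{corollary}
\begin{proof}
Apply \eqref{tilt} to $\Ex$, with $d=J$, to get $G\in\mathcal C_J$ with $\Delta_J(G)>0$ and density comparable to $e^{-x}$. Then $F^{(k)}\in\mathcal W(k,1)$ and $K(G|F^{(k)})\leq-\log(1-p)$. The first bound follows from Theorem \ref{main}(a) if $k\geq2/3$, and from Theorem \ref{heavy} below if $k<2/3$.

By Lemma \ref{lsc}, the set in \eqref{IJ} is weakly closed, so it lies at a total variation distance $\eta>0$ from $G$. For $k>k_J$ we have $I\geq I_J$, since the sets in \eqref{IJ} decrease with $J$ and the $J$th one contains $\mathcal C_{J+1}$. Pinsker's inequality gives the second bound.
\end{proof}

\subsection{Light and very heavy tails}

\begin{theorem}\label{light}
If $F$ is absolutely continuous and $\int e^{x^k}dF<\infty$ for all $0<k<1$, then $\kappa(F)=K_*(F)$.
\end{theorem}
\begin{proof}
Step 1 above used only absolute continuity and the finiteness of $Ee^{b'X_1^k}$. Applying it with $b=1$ and $k\in(k_J,k_{J+1})$, we get $\underline\kappa(F)\geq I_J(F)$ for all $J$. Suppose that $\sup_JI_J(F)<L<K_*(F)$. Choose $G_J$ admissible in \eqref{IJ} with $K(G_J|F)\leq L$. A subsequence converges weakly to some $G$ with $K(G|F)\leq L$. By Lemma \ref{lsc}, $\Delta_j(G)=0$ for all $j$. By Lemma \ref{allmoments}, $G$ is exponential, which contradicts $L<K_*(F)$.
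\end{proof}

\begin{theorem}\label{heavy}
Let $F$ have a finite positive mean, and put $\sigma_0=|\Delta_1(F)|\sqrt{2/(a^3c)}$. For every $\sigma>\sigma_0$,
\begin{equation}\label{onejump}
\beta_n(F)\geq(1-o(1))\big(1-F(\sigma n^{3/2})\big).
\end{equation}
If $F\in\mathcal W(k,b)$ with $k<2/3$, then $\kappa(F)=0$. If, in addition, $\Delta_1(F)>0$, then
\[
-\log\beta_n(F)\sim b\,\sigma_0^k\,n^{3k/2}.
\]
\end{theorem}
\begin{proof}
The function $(1-e^{-tx})/t$ increases to $x$ as $t\downarrow0$. This monotonicity and the strong law for V-statistics show that, almost surely, $D_{\hat F_{n-1}}(t)/t\to\Delta_1(F)$ as $n\to\infty$ and $t\to0$ jointly. The ratio is bounded in absolute value by twice the mean of $\hat F_{n-1}$. By dominated convergence,
\[
r^2N(\hat F_{n-1},r)\to2\Delta_1(F)^2\quad\text{as }n,r\to\infty .
\]
If $X_n>\sigma n^{3/2}$, then $a\bar X>a\sigma\sqrt n$. Hence, on an event determined by $X_1,\dots,X_{n-1}$ whose probability tends to one, $nM_{n,a}\leq c\sigma_0^2/\sigma^2+o(1)$ for all such $X_n$. This proves \eqref{onejump}, and with it $\kappa(F)=0$ for $k<2/3$.

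Now let $\Delta_1(F)>0$ and $0<\sigma<\sigma_0$. There is a weak neighbourhood $U$ of $F$ such that, for large $n$, no sample with $\Fn\in U$ and $\bar X\leq\sigma\sqrt n$ is accepted. Otherwise we would have a sequence of such accepted samples with $\Fn\to F$. Since $F$ is not exponential, $r_n=a\bar X\to\infty$, as in Step 1. Lemmas \ref{laguerre} and \ref{lsc} would then give $2\Delta_1(F)^2\leq a^3c\sigma^2$, which is false.

By Sanov's theorem, $P_F(\Fn\notin U)$ is exponentially small in $n$. For $b'<b$ and $R=n^{1/4}$, we have $E\exp(b'X_1^k\mathbf 1\{X_1>R\})=1+o(1/n)$. So \eqref{subadd} yields
\[
P_F(\bar X>\sigma\sqrt n)\leq(1+o(1))\exp\big(-b'\sigma^kn^{3k/2}+b'n^{5k/4}\big).
\]
Letting $b'\uparrow b$ and $\sigma\uparrow\sigma_0$, we obtain the bound that matches \eqref{onejump}.
\end{proof}

For the Weibull distribution, $\Delta_1(V_k)=\Gamma(1+1/k)(1-2^{1-1/k})$, which is positive for $k<1$. Its log type II error is therefore of exact order $n^{3k/2}$ for $k<2/3$. For $2/3\leq k<1$ it is of order $n$, with a suboptimal exponent. For $k>1$ the exponent is optimal.

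\section{Local Hodges-Lehmann efficiency}\label{sec:local}

Let $F_\theta$, $\theta>0$, be alternatives with densities $f_\theta$, and let $f_0(x)=e^{-x}$. We assume that, as $\theta\to0$,
\begin{equation}\label{dqm}
\frac2\theta\Big(\sqrt{f_\theta/f_0}-1\Big)\to h\ \text{ in }L^2(\Ex),\qquad K(\Ex|F_\theta)\leq\frac{\theta^2}2\|h\|^2+o(\theta^2),
\end{equation}
where $h\neq0$ and $\langle h,L_1\rangle=0$. The last condition fixes the scale, which does not affect the test. Put $\chi_j=\sum_{m>j}2^{j+1-m}L_m$ and
\[
e_1=\frac{\sqrt3}2\chi_1,\qquad e_j=(-1)^j\Big(\frac12L_j-\frac34\chi_j\Big),\quad j\geq2 .
\]
These functions are orthonormal, because $\|\chi_j\|^2=4/3$ and $\chi_{j-1}=L_j+\chi_j/2$. The span of $e_1,\dots,e_j$ contains $L_2,\dots,L_j$, so they form a basis of $\{1,x\}^\perp$. Let $z_j=\langle h,e_j\rangle$.

\begin{theorem}\label{local}
Let $k_J<k<k_{J+1}$, and let $F_\theta\in\mathcal W(k,b_\theta)$ satisfy \eqref{dqm}. Then $\kappa(F_\theta)$ exists for small $\theta$, and for all $a$ and $\alpha$,
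\[
\lim_{\theta\to0}\frac{\kappa(F_\theta)}{K_*(F_\theta)}=\frac{z_1^2+\dots+z_{J-1}^2+\max(z_J,0)^2}{\sum_{j\geq1}z_j^2}.
\]
\end{theorem}
\begin{proof}
By Theorem \ref{main}(b), $\kappa(F_\theta)=I_J(F_\theta)$ for small $\theta$. Write $\varphi_j=\varphi_j(\cdot;\Ex)$ and
\[
T=\{u\in L^2(\Ex):\ \langle u,1\rangle=0,\ \langle u,\varphi_j\rangle=0\ (j<J),\ \langle u,\varphi_J\rangle\leq0\}.
\]
Differentiating $\Delta_j(\Ex_\lambda)=0$ in $\lambda$ gives $\varphi_j\perp L_1$. The function $e^{-x}=\sum_m2^{-m-1}L_m$ is orthogonal to $e_i$ for $i\geq2$. The form of $\varphi_j$ then shows that $\langle\varphi_j,e_i\rangle=0$ for $i>j$, and that $\langle\varphi_j,e_j\rangle=j!/2$ for $j\geq2$. Also $\langle\varphi_1,e_1\rangle=1/\sqrt3$. So the $\varphi_j$ may be replaced by the $e_j$ in the definition of $T$, and the numerator in the statement is ${\rm dist}(h,T)^2$.

It suffices to derive from \eqref{dqm} that, for every $J$,
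\begin{equation}\label{localI}
2I_J(F_\theta)/\theta^2\to{\rm dist}(h,T)^2 .
\end{equation}
Indeed, $I_J(F_\theta)\leq K_*(F_\theta)\leq K(\Ex|F_\theta)$ for all $J$, so \eqref{localI} also gives $2K_*(F_\theta)/\theta^2\to\|h\|^2$.

For the upper bound, take a bounded $u\in T$ with $\langle u,\varphi_J\rangle<0$. Such functions are dense in $T$, as one sees by truncating and then correcting with $1,\psi_1,\dots,\psi_J$. By the implicit function theorem there is $u_\theta=u+O(\theta)$, uniformly in $x$, such that $G_\theta=(1+\theta u_\theta)\Ex\in\mathcal C_J$. For small $\theta$ we have $\Delta_J(G_\theta)<0$. With $w=\sqrt{f_\theta/f_0}-1$, the function $2w-\log(f_\theta/f_0)$ is non-negative, and its integral is $K(\Ex|F_\theta)-\|w\|^2=O(\theta^2)$. Hence $\theta^{-1}\log(f_\theta/f_0)\to h$ in $L^1(\Ex)$, and
\[
K(G_\theta|F_\theta)=K(G_\theta|\Ex)+K(\Ex|F_\theta)-\theta\int u_\theta\log\frac{f_\theta}{f_0}d\Ex\leq\frac{\theta^2}2\|u-h\|^2+o(\theta^2).
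\]

For the lower bound, take $G_\theta$ admissible in \eqref{IJ}, with density $g_\theta$, such that $K(G_\theta|F_\theta)\leq I_J(F_\theta)+\theta^3=O(\theta^2)$. Since $K$ dominates the squared Hellinger distance, $u_\theta=2\theta^{-1}(\sqrt{g_\theta/f_0}-1)$ is bounded in $L^2(\Ex)$. Consider any sequence $\theta\to0$ along which it has a weak limit $u$. We have
\[
G_\theta-\Ex=\theta u_\theta\Ex+\nu,\qquad\nu=\tfrac14\theta^2u_\theta^2\Ex,
\]
where $\nu$ is a positive measure of mass $O(\theta^2)$. In particular $\langle u,1\rangle=0$. Put $m=\int x^Jd\nu$. Expanding the quadratic functional $\Delta_j$ around $\Ex$, and using $|x-y|^j\leq x^j+y^j$, we get
\[
\Delta_j(G_\theta)=\theta\langle\varphi_j,u_\theta\rangle+\int\varphi_jd\nu+O(\theta^2+\theta m),\qquad j\leq J .
\]
Since $\varphi_J\geq x^J/2-C$ and $\Delta_J(G_\theta)\leq0$, it follows that $m=O(\theta)$ and $\langle\varphi_J,u\rangle\leq0$. For $j<J$ and any $\varepsilon>0$ we have $|\varphi_j|\leq\varepsilon x^J+C_\varepsilon$. So $\int\varphi_jd\nu=o(\theta)$, and $\langle\varphi_j,u\rangle=0$. Thus $u\in T$. Finally, for bounded $\psi\perp1$, formula \eqref{DV} applied to $\theta\psi$ gives
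\[
K(G_\theta|F_\theta)\geq\theta^2\big(\langle\psi,u-h\rangle-\|\psi\|^2/2\big)+o(\theta^2).
\]
The supremum of the bracket over $\psi$ is $\|u-h\|^2/2\geq{\rm dist}(h,T)^2/2$. This proves \eqref{localI}.
\end{proof}

\subsection{Comparison of efficiencies}

The close alternatives $G(\cdot,\theta)$, $\theta>0$, used in \cite{CMO} are listed below, with the Laguerre coefficients $h_m$, $m\geq2$, of their scores:
\begin{itemize}
\item Weibull, with density $(1+\theta)x^\theta e^{-x^{1+\theta}}$ and $h_m=-1/(m-1)$;
\item gamma, with density $x^\theta e^{-x}/\Gamma(1+\theta)$ and $h_m=-1/m$;
\item linear failure rate (LFR), with density $(1+\theta x)e^{-x-\theta x^2/2}$, $h_2=-1$, and $h_m=0$ for $m>2$;
\item EMNW(3), with density $(1+\theta)e^{-x}-3\theta e^{-3x}$ and $h_m=-(2/3)^m$.
\end{itemize}
By Theorem \ref{light}, the efficiency against each of them is one. Now rescale them to have unit mean, and put
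\[
F_\theta=(1-\theta^3)G(\cdot,\theta)+\theta^3V_k,\qquad k<1 .
\]
The contamination changes $D$ and the mean by $O(\theta^3)$, so the local approximate Bahadur slopes found in \cite{CMO} remain the same. The uncontaminated families satisfy \eqref{dqm} by Taylor expansion. The contamination moves them by $O(\theta^{3/2})$ in Hellinger distance, and increases $K(\Ex|\cdot)$ by at most $-\log(1-\theta^3)$. So $F_\theta\in\mathcal W(k,1)$ satisfies \eqref{dqm} with the same $h$. Table \ref{tab} gives the values from Theorem \ref{local}. In all four cases $z_1<0$, so the efficiency is zero even for $2/3<k<4/5$.

\begin{table}[htb]
\centering
\caption{Local Hodges-Lehmann efficiency of $M_{n,a}$ for the contaminated alternatives}\label{tab}
\medskip
\begin{tabular}{c|cccc}
$k$ & $(2/3,4/5)$ & $(4/5,6/7)$ & $(6/7,8/9)$ & $(8/9,10/11)$\\\hline
Weibull & 0 & 0.880 & 0.880 & 0.909\\
Gamma & 0 & 0.733 & 0.733 & 0.797\\
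LFR & 0 & 0.750 & 1 & 1\\
EMNW(3) & 0 & 0.972 & 0.972 & 0.995
\end{tabular}
\end{table}

\section{Modified tests}\label{sec:mod}

\subsection{On data-driven tuning}

In \cite{CMO}, the tuning parameter is selected from a finite grid by the bootstrap method of \cite{AS}. The following holds for every selection rule.

\begin{corollary}
Let $\hat a$ be any statistic, possibly randomized, with values in a fixed finite subset of $(0,\infty)$. Let the test reject if $nM_{n,\hat a}>c_n(\hat a)$, where each $c_n(a)$ has a finite positive limit. For $F\in\mathcal W(k,b)$, its exponent is zero if $k<2/3$. If $k_J<k<k_{J+1}$, Theorems \ref{main} and \ref{local} hold for it.
\end{corollary}
\begin{proof}
The acceptance event lies between the intersection and the union of the acceptance events for the individual values of $a$. Step 1 bounds the probability of the union. For $k_J<k<k_{J+1}$ we have $\delta=0$ in Step 3, so neither $H_n$ nor $\Lambda_n$ depends on $a$. Intersecting the finitely many sets $A_n$ gives the same lower bound for the intersection. For $k<2/3$, use the proof of \eqref{onejump} with $\sigma$ larger than all the values of $\sigma_0$.
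\end{proof}

\subsection{On the choice of the scale estimator}

Let $m_n$ be the sample median, and put $\tilde M_{n,a}=a^{-1}N(\Fn,am_n/\log2)$.

\begin{theorem}
Under the null hypothesis, $n(\tilde M_{n,a}-M_{n,a})\to0$ in probability. The test that rejects if $n\tilde M_{n,a}>c_n$ has exponent $K_*(F)$ for every absolutely continuous $F$.
\end{theorem}
\begin{proof}
Both statistics are scale-free, so let the sample come from $\Ex$. We have $N(G,r)=\int_0^\infty D_G(t)^2re^{-rt}dt$. Thus, for $r,r'\in[a/2,2a]$,
\[
n|N(\Fn,r)-N(\Fn,r')|\leq|r-r'|\int_0^\infty nD_{\Fn}(t)^2(1+2at)e^{-at/2}dt .
\]
The integral has bounded expectation by \eqref{var}. Both $a\bar X$ and $am_n/\log2$ tend to $a$ in probability, which proves the first assertion.

Suppose that the empirical distributions of accepted samples converge to an absolutely continuous $G$. Their medians eventually stay in a compact subset of $(0,\infty)$. So $N(G,r)=0$ for some $0<r<\infty$, and $G$ is exponential. The covering argument of Step 1, applied to $\Fn$ alone, shows that the lower exponent is at least $K_*(F)$. Stein's lemma gives the reverse inequality.
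\end{proof}

\section{Conclusion}

Among alternatives in $\mathcal W(k,b)$ with finite $K_*$, the tests $M_{n,a}$ are Hodges-Lehmann optimal exactly when $k\geq1$. For $2/3\leq k<1$ their error exponent is controlled by finitely many moments of the Puri-Rubin identity, one for each threshold $2j/(2j+1)\leq k$. We found the exponent exactly for $k<8/9$, and for all $k$ in the case of sufficiently close alternatives. For $8/9\leq k<1$ and distant alternatives, we have not proved that the two bounds in Theorem \ref{main}(a) coincide. By Lemma \ref{regular}, a gap could come only from non-regular distributions with bounded support. The loss of efficiency is caused by the sample mean: scaling by the median keeps the asymptotic critical values and attains the optimal exponent.

\end{document}
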